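# Shortest routing of two-terminal nets in a switchbox is NP-hard

Claude

*Autonomous unpublished manuscript*

We consider the weighted routing problem in a complete rectangular grid $G=(V,E)$ with unit capacities and unit weights, where every net consists of two terminals on the outer face. The existence of a routing can be decided in polynomial time. We prove that finding a shortest one is $\mathcal{NP}$-hard. For every fixed $\varepsilon>0$, it is even $\mathcal{NP}$-hard to distinguish instances in which all nets can be routed along shortest paths from instances in which every routing needs more than $|V|^{1-\varepsilon}$ additional edges. This holds with terminals on three sides only. With terminals on four sides, it also holds under the Eulerian condition of Okamura and Seymour. On the positive side, we show that the linear relaxation is exact for two-terminal channels in which no two nets end in the same column, and for all two-terminal channels if the vertical edges have capacity two. In these cases one sweep finds a shortest routing.

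*Key words:* Switchbox routing, knock-knee mode, edge-disjoint paths, wire length, linear relaxation.

## 1. Introduction

A switchbox is a rectangular part of a chip with terminals on its boundary. The terminals of each net have to be connected, and the wires should be short. Grötschel, Martin and Weismantel [9] treat this task by cutting planes. In their experiments the graph is a complete grid, and all capacities and weights equal one. For nets with up to three terminals, deciding feasibility is already $\mathcal{NP}$-complete [10]. For nets with two terminals, feasibility is well understood, and any difficulty has to come from the objective function. This is the case we study.

**Problem 1.1. (The Shortest Switchbox Routing Problem)**

*Instance:* A complete $h\times b$ grid graph $G=(V,E)$ with $h,b\ge2$, and a list of pairwise disjoint nets, each consisting of two nodes on the outer face.

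*Problem:* Find a *routing*, that is, edge-disjoint paths joining the two terminals of each net, whose total length is minimal.

The *excess* of a routing is its length minus the sum, over all nets, of the distance between their terminals. An instance is *three-sided* if every terminal lies in the first row, the first column or the last column. It is *even* if all degrees become even when one edge is added for each net. It is a *channel* if all terminals lie in the first or the last row.

An even instance has a routing if and only if it satisfies the cut condition, by the theorem of Okamura and Seymour [15]. Frank [4], [5] removed the parity assumption on the boundary, and a routing can be found in polynomial time whenever one exists (see also [14]).

Much less is known about length. Formann, Wagner and Wagner [3] and Wagner [17] construct area-optimal layouts of minimum length for dense channels, in which all positions on the two sides are occupied. Brandes, Neyer and Wagner [2] prove that minimizing the length is $\mathcal{NP}$-hard for even planar instances of maximum degree four with terminals on the outer face. In grids, the existence of edge-disjoint shortest paths is $\mathcal{NP}$-complete if terminals may lie in the interior ([8], see also [12]). Length minimization is also hard in the dogleg-free Manhattan model [16], where the shape of the wires is restricted. In Problem 1.1 the graph is fixed, its interior is empty and the paths are arbitrary. To our knowledge, its complexity has remained open.

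We show that Problem 1.1 is $\mathcal{NP}$-hard, both for three-sided and for even instances. Section 2 introduces notation and the parity phenomenon behind the proof. Section 3 contains the reduction, which yields an additive gap of $|V|^{1-\varepsilon}$, and a consequence for cutting plane methods. Section 4 treats instances with terminals on the top, bottom and left sides, where no net has both terminals on the left. There the linear relaxation is exact, provided that no two nets end in the same column or that vertical edges have capacity two. We do not settle the complexity of general channels with unit capacities.

## 2. Cuts and free edges

We write $(i,t)$ for the node in row $i$ and column $t$. Rows are numbered from the top and columns from the left. The *horizontal cut* $H_i$ consists of the edges between rows $i$ and $i+1$. The *vertical cut* $D_t$ consists of the edges between columns $t$ and $t+1$. We call these cuts *straight*.

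For a cut $C=\delta(W)$, let $d(C)$ be the number of nets with exactly one terminal in $W$. Given a path for each net, the *load* $\ell(C)$ of an edge set $C$ is the total number of times its edges are used. An unused edge is *free*.

The straight cuts partition $E$, and the distance between two nodes is the number of straight cuts that separate them. Hence the excess of a routing equals

$$\sum_{C\text{ straight}}\bigl(\ell(C)-d(C)\bigr). \tag{2.1}$$

Every term of this sum is non-negative and even.

The basic linear relaxation of [9] has a variable $x^k_e$ for each net $k$ and each edge $e$. With $x(C):=\sum_k\sum_{e\in C}x^k_e$, it minimizes $x(E)$ subject to

$$
\begin{aligned}
&\text{(i)} && \textstyle\sum_{e\in\delta(W)}x^k_e\ge1 && \text{whenever } \delta(W) \text{ separates net } k,\\
&\text{(ii)} && \textstyle\sum_k x^k_e\le 1 && \text{for all } e\in E,\\
&\text{(iii)} && 0\le x^k_e\le1 && \text{for all } k \text{ and } e.
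\end{aligned}\tag{2.2}
$$

We construct routings column by column. Each net runs from left to right and *occupies* one row between consecutive columns. Within a column it may *move* along vertical edges to another row, possibly one that is vacated in the same column. The resulting paths are edge-disjoint if different nets always occupy different rows and the moves in each column are edge-disjoint. A net that moves only upwards, or only downwards, follows a shortest path.

**Example 2.1.** Let $b=2$ and $h\ge3$. Take the nets $\{(i,1),(i,2)\}$ for $2\le i\le h-2$, and the crossing nets $\{(h-1,1),(h,2)\}$ and $\{(h,1),(h-1,2)\}$. Dividing each crossing net equally between its two shortest paths shows that (2.2) has value $h+1$.

A routing exists. In column 1, the nets in rows $2,\dots,h-2$ move up one row, and the net in row $h$ moves up two. In column 2, all nets move down one row.

In any routing, $D_1$ has exactly one free edge, say in row $i$. By the parity of the degrees, the vertical edges used in either column are exactly those between rows $1$ and $i$. Since $H_{h-1}$ must be used, we have $i=h$. So every routing has length $3(h-1)$.

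Thus an exchange of nets needs a free horizontal edge, and bringing that edge to the right place may be expensive. Our reduction makes several groups of crossing nets compete for few free edges.

## 3. The complexity of shortest routings

This section is devoted to the following result.

**Theorem 3.1.**
*Let $0<\varepsilon<1$ be fixed. It is $\mathcal{NP}$-hard to distinguish between instances of Problem 1.1 that*

(a) *have a routing of excess $0$, and those that*

(b) *have no routing of excess at most $|V|^{1-\varepsilon}$.*

*This holds for three-sided instances, and it holds for even instances. In both classes it is $\mathcal{NP}$-complete to decide whether all nets can be routed along shortest paths.*

Since every routing has fewer than $2|V|$ edges, the exponent cannot be improved substantially.

We reduce from the following *partition problem*. The input consists of positive integers $a_1,\dots,a_n$, $B$ and $m\ge2$, written in unary, with $\sum_j a_j=mB$. The question is whether there is a map $f:\{1,\dots,n\}\to\{1,\dots,m\}$ with

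$$\sum_{j:f(j)=r}a_j=B\qquad\text{for } r=1,\dots,m.$$

This problem contains 3-Partition and is $\mathcal{NP}$-complete [7].

Let an integer $\theta\ge0$ be given as well. Put

$$\kappa=\tfrac12m(m+1),\qquad M=n(\kappa-1),\qquad \omega=4+n(4\kappa+2m)+(m+1)(2M+m),\qquad L=m\omega.$$

For $1\le j\le n$ and $1\le k,r\le m$, put

$$g_{jk}=Lka_j,\qquad q_r=\sum_{j=1}^n\sum_{k=r}^m g_{jk}-LrB. \tag{3.1}$$

Note that $M\ge m$ and $q_r\ge Lr(m-1)B>0$. We define a three-sided instance $I_\theta$.

*Columns.* Between the first and the last column there are $n$ consecutive *blocks*. Block $j$ consists of the *periods* $(j,1),\dots,(j,m)$. From left to right, period $(j,k)$ consists of

- one blank column,
- $k$ *exit columns*, each followed by a blank column,
- $2g_{jk}+1$ *working columns*,
- $k$ *entry columns*, each followed by a blank column.

So every block has $\kappa$ exit columns and $\kappa$ entry columns. Its first exit column and its last entry column are *special*. In the whole grid there remain $M$ *ordinary* exit columns and $M$ *ordinary* entry columns.

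*Rows.* From top to bottom there are $n$ *buffer rows*, then $m$ *zones*, and then $M$ *storage rows* $s_1,\dots,s_M$. Zone $r$ has $2q_r+1$ rows, and its middle row $c_r$ is called *central*. Directly above each zone, and directly below the last one, we insert a *separator* of $\theta$ rows.

*Nets.* Every net is directed from its left terminal, the *source*, to its right terminal, the *sink*.

- Each separator row has a net joining its two ends.
- For each zone $r$ and $1\le i\le q_r$, the net $X^r_i$ leads from the left end of row $c_r-i$ to the right end of row $c_r+i$. The net $Y^r_i$ leads from the left end of row $c_r+i$ to the right end of row $c_r-i$.
- Each block $j$ has two *buffer nets*. One leads from the left end of buffer row $j$ to the top of the special exit column of the block. The other leads from the top of its special entry column to the right end of buffer row $j$.
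- For $1\le p\le M$, the *rising net* $R_p$ leads from the left end of row $s_p$ to the top of the $p$-th ordinary exit column.
- There are $M+m$ *falling nets* $F_1,\dots,F_{M+m}$. Their sources are, in this order, the left ends of rows $c_m,\dots,c_1$ and the tops of the ordinary entry columns. Their sinks are, in this order, the right ends of rows $s_1,\dots,s_M,c_m,\dots,c_1$.

Each row has exactly one source at its left end and one sink at its right end. The remaining terminals are the tops of the exit and entry columns.

The idea is as follows. During period $(j,k)$, up to $k$ rows are unoccupied. To bring one of them down to the zones without a detour, a rising net has to go up. Each block is one rising net short, so one of its periods must do with one free row fewer. This choice will be $f(j)$. Accordingly, for a map $f$ we write

$$k^f_j=\begin{cases}k-1&\text{if } k=f(j),\\ k&\text{otherwise.}\end{cases}$$

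**Lemma 3.2.**
*If the partition problem has a solution $f$, then $I_\theta$ has a routing of excess $0$.*

**Proof.** Nets stay in their rows except for the moves described below.

(1) *Exit and entry columns.* Number the exit columns of block $j$ from $1$ to $\kappa$, and likewise its entry columns. Let $e^*=f(j)(f(j)+1)/2$. This is the number of the last exit column, and of the last entry column, of period $(j,f(j))$. In the following table, "buffer" means buffer row $j$, and the "new net" is the net whose source lies in the column.

| | exit column $e$ | entry column $e$ |
|---|---|---|
| $e<e^*$ | The net in the buffer moves to its sink. The rising net of exit column $e+1$ moves from its storage row to the buffer. | The new net moves to a central row. |
| $e=e^*$ | The net in the buffer moves to its sink. | The new net moves to the buffer. |
| $e>e^*$ | The rising net of this column moves from its storage row to its sink. | The net in the buffer moves to a central row. The new net moves to the buffer. |

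Up to exit column $e^*$, the buffer always holds the net whose sink lies in the next exit column. It is then empty until entry column $e^*$. After that it holds the net that entered last, which at the end of the block is the second buffer net.

In period $(j,k)$, exactly $k^f_j$ rising nets leave their storage rows. Afterwards, exactly $k^f_j$ falling nets are sent to central rows in the entry columns. Both kinds of nets are handled in the order of their indices.

(2) *Central rows.* We maintain the following property between periods: if $p$ rising nets have left their storage rows, then $s_1,\dots,s_p$ hold $F_1,\dots,F_p$, and $c_m,\dots,c_1$ hold $F_{p+1},\dots,F_{p+m}$.

Consider the next period $(j,k)$ and put $k'=k^f_j$. For $r=1,\dots,k'$, we use the blank column following the departure of $R_{p+r}$. In this column the net in row $c_m$, which is $F_{p+r}$, moves to the vacated row $s_{p+r}$. The nets in rows $c_r,\dots,c_{m-1}$ each move down to the next central row.

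Thus $c_1,\dots,c_{k'}$ are empty when the working columns begin. By (3) below, they are empty again when the working columns end. The entry columns fill them in the order $c_{k'},\dots,c_1$. This restores the property with $p+k'$ in place of $p$.

(3) *Working columns.* Let $g=g_{jk}$. Every zone $r\le k'$ exchanges its next $g$ pairs of nets, say those with indices $i+1,\dots,i+g$, as follows.

- In working column $1$, the net $X^r_{i+1}$ moves to $c_r$.
- In working column $2v$, $1\le v\le g$, the net $Y^r_{i+v}$ moves to the row vacated by $X^r_{i+v}$.
- In working column $2v+1$, the net $X^r_{i+v}$ moves from $c_r$ to the row vacated by $Y^r_{i+v}$. If $v<g$, the net $X^r_{i+v+1}$ moves to $c_r$ in the same column.

The total number of pairs exchanged in zone $r$ is

$$\sum_j\sum_{k\ge r}g_{jk}-\sum_{j:f(j)=r}Lra_j=q_r .$$

Hence every net reaches its sink. In each column the moves are edge-disjoint, and no two nets ever occupy the same row. No net moves both upwards and downwards, so the excess is $0$. □

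For the converse we make no assumption on the shape of the paths.

**Lemma 3.3.**
*If $I_\theta$ has a routing of excess at most $2\theta$, then the partition problem has a solution.*

**Proof.** There are $\theta+1$ horizontal cuts between the row above a separator and the row below it. By (2.1), one of them satisfies $\ell(C)=d(C)$. Choose such a cut for each separator, and call them $C_0,\dots,C_m$ from top to bottom. Each $C_r$ is crossed once by every net it separates, and by no other net. Only rising and falling nets are separated, so

$$\ell(C_r)\le 2M+m. \tag{3.2}$$

The cut $C_0$ is crossed upwards by the $M$ rising nets, and downwards by the $M$ falling nets that start at the top.

Let $u^+(t)$ and $u^-(t)$ count the upward and downward crossings of $C_0$ in columns $\le t$, and put $u(t)=u^+(t)-u^-(t)$. Let $\eta(t)$ be the number of free edges of $D_t$ below $C_0$. Let $\sigma(t)$ be the number of exit columns minus the number of entry columns among the columns $\le t$. We call $t$ a *border* if $D_t$ lies directly before or after a period. Then $\sigma(t)=0$ at borders, and $\sigma(t)\le k$ inside period $(j,k)$.

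(1) *We have $0\le\eta(t)\le u(t)\le\sigma(t)$ for every vertical cut $D_t$.*

View each path as a unit flow from its source to its sink. Suppose $h'$ rows lie below $C_0$ and $h''$ rows lie above it.

The part of the grid below $C_0$ and left of $D_t$ contains $h'$ sources and no sink. Its net outflow through $C_0$ is $u(t)$, so its net outflow through $D_t$ is $h'-u(t)$. This is at most $h'-\eta(t)$.

For the part above $C_0$ and left of $D_t$, the net outflow through $D_t$ is $h''-\sigma(t)+u(t)$. This is at most $h''$.

(2) *There is a map $f$ such that $u(t)\le k^f_j$ inside every period $(j,k)$.*

Let $t$ be a border. By (1), $u^+(t)=u^-(t)$. Moreover $d(D_t)=h-\sigma(t)=|D_t|$, so a net that is not separated by $D_t$ cannot use this cut.

Suppose now that $D_t$ has exactly the first $j$ blocks on its left, where $0\le j\le n$. The rising nets of these blocks lie entirely to the left of $D_t$, so $u^+(t)\ge j(\kappa-1)$. The falling nets that start in later blocks lie entirely to its right, so $u^-(t)\le j(\kappa-1)$. Hence $u^+(t)=j(\kappa-1)$.

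Thus each block $j$ contains exactly $\kappa-1$ upward crossings of $C_0$. Since $\kappa=1+\dots+m$, some period $(j,k)$ contains at most $k-1$ of them. Let $f(j)$ be such a $k$. As $u$ vanishes at the start of this period, it is at most $k-1$ throughout the period. For the other periods the claim follows from (1).

Let *band* $r$ consist of the rows between $C_{r-1}$ and $C_r$. It is *active* in a column if some vertical edge of that column inside the band is used. A working column is *quiet* if none of its edges in $C_0\cup\dots\cup C_m$ is used.

(3) *In a quiet column $t$ of period $(j,k)$, at most $k^f_j$ bands are active.*

In an active band, take a maximal segment of used vertical edges in column $t$. Since the column is quiet, both endnodes of the segment lie in the band. They are not terminals, so each is incident to an even number of used edges. Each is therefore incident to exactly one free horizontal edge.

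So every active band contains at least two free edges of $D_{t-1}\cup D_t$. The number of active bands is at most

$$\tfrac12\bigl(\eta(t-1)+\eta(t)\bigr), \tag{3.3}$$

and the claim follows from (1) and (2).

(4) *The map $f$ solves the partition problem.*

We use the counting argument behind the necessity of the Gale–Ryser conditions (cf. [6]). The cut directly below row $c_r$ separates all $2q_r$ nets $X^r_i,Y^r_i$. So band $r$ is active in at least $2q_r$ columns.

Fix $p\in\{1,\dots,m\}$, and count the pairs $(r,t)$ such that $r\le p$ and band $r$ is active in column $t$. Set aside all columns that are not quiet working columns, and in addition one working column of each period. By (3.2), we have set aside at most

$$2+n(4\kappa+m)+(m+1)(2M+m)+nm=\omega-2$$

columns. They contribute at most $m\omega=L$ pairs. Applying (3) to the other columns gives

$$2\sum_{r\le p}q_r\ \le\ 2\sum_{j,k}g_{jk}\min\{p,k^f_j\}+L. \tag{3.4}$$

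Put $\alpha_r=\sum_{j:f(j)=r}a_j$ and $\Gamma=\sum_{j,k}g_{jk}\min\{p,k\}$. By (3.1),

$$\sum_{r\le p}q_r=\Gamma-L\sum_{r\le p}rB,\qquad \sum_{j,k}g_{jk}\min\{p,k^f_j\}=\Gamma-L\sum_{r\le p}r\alpha_r .$$

So (3.4) says that the integer $z_p:=\sum_{r\le p}r(\alpha_r-B)$ is at most $\frac12$. Hence $z_p\le0$ for all $p$. With $z_0=0$, summation by parts yields

$$0=\sum_{r=1}^m(\alpha_r-B)=\sum_{r=1}^m\frac{z_r-z_{r-1}}{r}=\sum_{p=1}^{m-1}\frac{z_p}{p(p+1)}+\frac{z_m}{m}.$$

All $z_p$ therefore vanish, and $\alpha_r=B$ for every $r$. □

Next we turn $I_\theta$ into an even instance $I'_\theta$. Add rows $0$ and $h+1$ and columns $0$ and $b+1$. Shift the terminals at the left and right ends of the rows outwards to the new columns. Shift the terminals of the exit and entry columns up to row $0$.

In each of the two new rows, pair off from left to right those nodes in columns $1,\dots,b$ that are not yet terminals. Each pair becomes a new *short net*, directed from left to right. This is possible because each period has an even number of columns, and an even number of blank and working columns. Now the corners carry no terminal, and every other boundary node carries exactly one. So $I'_\theta$ is even.

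**Lemma 3.4.**
*Lemmas 3.2 and 3.3 also hold for $I'_\theta$.*

**Proof.** For Lemma 3.2, extend the paths to the shifted terminals and route the short nets along the new rows.

For Lemma 3.3, let $\tau(t)=0$ if $D_t$ separates a short net of the top row, and $\tau(t)=1$ otherwise. Define $\beta(t)$ in the same way for the bottom row. The flow argument of step (1) now gives

$$0\le\eta(t)\le u(t)+\beta(t),\qquad u(t)\le\sigma(t)+\tau(t).$$

In each new row, an odd number of the paired nodes lies to the left of any border. So $\tau=\beta=0$ at borders. There we again have $u(t)=0$ and $d(D_t)=|D_t|$. As in step (2), we obtain a map $f$ with $u\le f(j)-1$ throughout period $(j,f(j))$.

Let $t$ be a quiet column of period $(j,k)$. Then $u(t-1)=u(t)$. Both ends of the column are terminals of short nets. So one of $\tau(t-1),\tau(t)$ vanishes, and so does one of $\beta(t-1),\beta(t)$. The first fact gives $u(t)\le k$, and hence $u(t)\le k^f_j$. By the second, (3.3) is at most $k^f_j+\frac12$. Since the number of active bands is an integer, step (3) remains valid.

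In step (4) we also set aside the two new columns, which makes at most $\omega$ in total. The rest is unchanged. □

**Proof of Theorem 3.1.** Let $I_0$ have $h_0$ rows and $b$ columns. Both numbers are polynomial in the unary size of the partition instance. Put $P=(h_0+m+3)(b+2)$ and $\theta=P^{\lceil1/\varepsilon\rceil}$.

Both $I_\theta$ and $I'_\theta$ can be constructed in polynomial time, and they have at most $\theta P\le\theta^{1+\varepsilon}$ nodes. Thus $|V|^{1-\varepsilon}\le\theta$. By Lemmas 3.2–3.4, they satisfy (a) if the partition problem has a solution, and (b) otherwise. Deciding (a) is clearly in $\mathcal{NP}$. □

The theorem limits both primal heuristics and cutting planes. Call a class of valid inequalities *certifiable* if its members have polynomial encoding length and membership in the class is in $\mathcal{NP}$. The Steiner partition, alternating cycle, grid and critical cut inequalities of [9] form such classes. The second part of the next corollary follows the argument of Karp and Papadimitriou [11].

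**Corollary 3.5.**
*Let $0<\varepsilon<1$. The following statements hold for routable three-sided instances, and also for routable even instances.*

(i) *Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm always finds a routing whose length exceeds the optimum by at most $|V|^{1-\varepsilon}$.*

(ii) *Unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, there is no certifiable class of inequalities whose addition to (2.2) always gives a bound within $|V|^{1-\varepsilon}$ of the optimum.*

**Proof.** Routability can be tested in polynomial time [5], [14], so (i) follows from Theorem 3.1.

Suppose a class as in (ii) exists. Then a partition instance has no solution if and only if its routing instance is unroutable or the strengthened relaxation has a value above the sum of the terminal distances. The first alternative can be tested in polynomial time. The second is certified by a basic dual solution, together with certificates for the polynomially many inequalities it uses. So the partition problem lies in co-$\mathcal{NP}$. □

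## 4. Instances with an exact relaxation

The reduction prescribes the rows of the nets at both ends of the grid. In this section we leave the right end open.

A terminal is *lateral* if it lies in column $1$ and is not a corner. An instance is *open* if every terminal is lateral or lies in row $1$ or row $h$, and no net has two lateral terminals. Every channel is open.

The source of a net is its lateral terminal, if it has one. Otherwise it is the left terminal, or the upper one in case of a tie. The other terminal is the sink, and it lies in row $1$ or row $h$. We *rank* the nets by the clockwise order of their sinks: first row $1$ from left to right, then row $h$ from right to left.

The following sweep is a two-sided form of Belady's paging rule [1], arranged as in the stack algorithm of Mattson, Gecsei, Slutz and Traiger [13]. The rows on either side of a horizontal cut play the role of a cache.

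**Algorithm 4.1.** Nets with a lateral source start in the row of that source. For $t=1,\dots,b$ do the following.

1. If $\{(1,t),(h,t)\}$ is a net, route it along column $t$ and go to the next column.
2. Every net whose sink lies in column $t$ moves to its sink and vacates its row.
3. If $(1,t)$ is a source, carry its net downwards, starting in row $1$. At an occupied row, compare the carried net with the occupant. The net of smaller rank takes the row, and the other is carried on. Stop at the first unoccupied row.
4. If $(h,t)$ is a source, proceed likewise upwards from row $h$. Now the net of larger rank takes the row.

**Theorem 4.2.**
*Consider an open instance with $d(D_t)\le h$ for all $t$. In time $O(hb)$, Algorithm 4.1 finds a path for each net such that the following holds.*

(i) *Every horizontal edge is used at most once. A vertical edge of column $t$ is used at most as often as there are terminals among $(1,t)$ and $(h,t)$. It is used twice only if both are sinks.*

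(ii) *We have $\ell(C)\le x(C)$ for every straight cut $C$ and every vector $x$ that satisfies (2.2)(i), (2.2)(iii) and the inequalities (2.2)(ii) of the horizontal edges.*

*Consequently, if no column contains two sinks, the paths form a shortest routing, and its length equals the value of (2.2). If the vertical edges are given capacity two, both in the problem and in (2.2), this holds without the restriction on the sinks.*

**Proof.** After column $t$, the nets that need a row are those separated by $D_t$. Since there are at most $h$ of them, steps 3 and 4 find an unoccupied row.

If a column contains the source of one net and the sink of another, the carrying stops at the latest in the row vacated in step 2. If it contains two sources, step 3 stops in the highest unoccupied row and step 4 in a lower one. In both cases the moves are edge-disjoint. This proves (i).

Every path crosses each vertical cut at most once, so $\ell(D_t)=d(D_t)\le x(D_t)$. Now fix a horizontal cut $H_y$. The comparisons in steps 3 and 4 have the following effect.

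(∗) If a net is carried downwards across $H_y$, then after this column the rows $1,\dots,y$ are all occupied by nets of smaller rank. If it is carried upwards, the rows $y+1,\dots,h$ are all occupied by nets of larger rank.

We cover $H_y$ by cuts that no path crosses twice, working from right to left. Let $T$ be the set of nodes in rows $\le y$, and let $Z_t$ be the set of nodes in columns $\le t$. A traversal of an edge of $\delta(U)$ by a net is *wrong for $U$* if it leaves the side of the cut that contains the sink of the net. We construct triples $(t_i,U_i,A_i)$ with these properties.

(α) $U_i\cap Z_{t_i}=T\cap Z_{t_i}$, and $\delta(U_i)$ consists of the edge set $A_i$ and the edges of $H_y$ in columns $\le t_i$.

(β) The nets with sink in $U_i$ form an initial segment of the ranking.

(γ) No traversal of $A_i$, or of the edge of $H_y$ in column $t_i$, is wrong for $U_i$.

By (α), a move made in step 1 or 2 in a column $\le t_i$ is never wrong for $U_i$. Column $b$ has no other moves, so we can start with $(t_0,U_0,A_0)=(b,T,\emptyset)$.

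If no traversal is wrong for $U_i$, put $W_i=U_i$ and stop. Otherwise, let $t=t_{i+1}$ be the last column in which $H_y$ is traversed wrongly. By (γ), $t<t_i$. There are two cases.

- *The net is carried downwards.* Its sink lies in $U_i$. By (∗) and (β), so do the sinks of the nets that occupy rows $1,\dots,y$ after column $t$. Let $A_{i+1}$ consist of the upper $y$ edges of $D_t$, and put $W_i=U_i\setminus Z_t$ and $U_{i+1}=T\cap Z_t$.
- *The net is carried upwards.* Its sink lies outside $U_i$, and so do the sinks of the nets that occupy rows $y+1,\dots,h$ after column $t$. Let $A_{i+1}$ consist of the lower $h-y$ edges of $D_t$, and put $W_i=U_i\cup Z_t$ and $U_{i+1}=T\cup(V\setminus Z_t)$.

In both cases (α) and (β) are immediate for the new triple. The nets that traverse $A_{i+1}$, or the edge of $H_y$ in column $t$, have their sinks in $V\setminus Z_t$. They pass to the side of $\delta(U_{i+1})$ that contains this set. This gives (γ).

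The cut $\delta(W_i)$ consists of $A_i$, $A_{i+1}$ and the edges of $H_y$ in columns $t+1,\dots,t_i$. Every net using one of these edges has its sink outside $Z_t$, where $W_i$ and $U_i$ agree. The traversals of $A_{i+1}$ are not wrong for $W_i$, by the location of the sinks noted in the two cases. The other traversals are not wrong by (γ) and the choice of $t$.

Hence no path crosses any of the cuts $\delta(W_i)$ twice, and $\ell(\delta(W_i))=d(\delta(W_i))$. Together these cuts cover each edge of $H_y$ once and each edge of $A:=\bigcup_iA_i$ twice. Every edge of $A$ is horizontal and is used exactly once. We conclude that

$$\ell(H_y)=\sum_i d(\delta(W_i))-2|A|\ \le\ \sum_i x(\delta(W_i))-2x(A)=x(H_y).$$

This proves (ii). Summing over all straight cuts gives the remaining statements. □

All straight cuts are minimized at the same time. The routing therefore remains optimal if the rows and columns are spaced at arbitrary non-negative distances.

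Theorem 4.2 also gives a guarantee for arbitrary switchboxes, at the price of larger capacities.

**Corollary 4.3.**
*Consider any instance of Problem 1.1 for which (2.2) is feasible. In time $O(hb)$ one can find a path for each net such that every edge is used at most three times and the total length is at most the value of (2.2).*

**Proof.** Divide the nets into three classes, according to whether two, none or one of their terminals lie in rows $1$ and $h$. Apply Algorithm 4.1 to the first class. Apply it to the second class with rows and columns interchanged. Route each net of the third class along a shortest path that runs vertically from its terminal in row $1$ or $h$ and then horizontally.

A solution of (2.2) restricts to a solution for each class. So Theorem 4.2 applies to the first two classes, and the bound on the length follows from (ii).

By (i), the first and third classes together use a vertical edge at most twice, namely at most once for each end of its column. The second class uses it at most once. The argument for horizontal edges is symmetric. □

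Two questions remain. The first is the complexity of shortest routings in general channels with unit capacities. After transposition, Example 2.1 is such a channel, and its optimum exceeds the value of (2.2) by a factor tending to three. The second is whether Problem 1.1 has a polynomial approximation scheme. The gap in Theorem 3.1 is additive and does not exclude one.
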